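\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\de}{\mathrm{d}}
\newenvironment{proof}{\noindent\textit{Proof.} }{\hfill$\square$\medskip}

\begin{document}

\title{\textbf{How big must big data be?\\ Mass imputation without an outcome model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mass imputation uses a nonprobability sample of size $N_B$ to fill in a study variable for all $n$ units of a survey, in the hope that the completed file can be analyzed as if it were observed. We study when this is possible with no model or smoothness condition for the covariates or the outcome. We assume independent records, ignorable selection, and a bounded inverse selection probability that lies in a known class $\W$. For any countable list of analyses, however nonlinear, a single imputation procedure reproduces the complete-data probability of each conclusion to within a constant times $(n/N_B)^{1/2}(1+\ell^{1/2}+\Gamma)$. Here $\ell$ is the description length of the analysis and $\Gamma$ is an entropy integral of $\W$. For bounded logistic or Lipschitz additive selection models in any fixed dimension, $n/N_B\to0$ is therefore enough for every yes-or-no analysis given by a fixed computer program. We also prove a converse for every class $\W$. Up to logarithmic factors and a constant in the scale, the size needed in the worst case is $n\{\ell+\sup_{\epsilon\ge n^{-1/2}}\epsilon^2\fat_\epsilon(\W)\}$, where $\fat_\epsilon$ is the fat-shattering dimension. The procedure comes from a minimax argument, and we do not claim an efficient algorithm.

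\bigskip
\noindent\textit{Keywords}: Data integration; Fat-shattering dimension; Nonprobability sample; Outcome indistinguishability; Posterior predictive distribution; Uncongeniality.
\end{abstract}

\section{Introduction}

A probability sample represents its population but may lack the variable of interest. A big observational source may record that variable for a large but selective part of the population. Mass imputation joins the two by creating a value of the study variable for every survey unit \citep{rivers,kimrao}. Its main attraction is that it produces an ordinary data file, which can be given to many users with different questions.

\citet{yangkim} gave this idea a theoretical basis. Their first theorem says that, after nearest neighbor imputation, the usual point and variance estimators behave as they would with observed values. They argue that a huge donor pool removes the curse of dimensionality. Their proof lets $N_B$ grow with the survey held fixed, so it does not say how large the pool has to be. With $p$ covariates and a smooth outcome regression, the known bounds on the matching bias have order $N_B^{-1/p}$, or $N_B^{-2/p}$ under further conditions \citep{abadie,viel}; see also \citet{nnmi} for the survey setting. These bounds are negligible only when $N_B\gg n^{p/2}$ or $N_B\gg n^{p/4}$. Parametric imputation avoids such demands by assuming an outcome model \citep{kimpark}. It also raises the problem of uncongeniality, since a user may ask a question that the imputer's model did not anticipate \citep{meng}.

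There are two lines of work that dispense with an outcome model. The first models selection and estimates one prespecified mean \citep{chenliwu,wangshah,su}; \citet{gu} treat linear functionals when one nuisance function lies in a general class and the other is unrestricted. These methods do not produce a file. The second line is closer to this paper. A multiaccurate or outcome indistinguishable predictor matches the expectations of a given class of functions of one record \citep{hebert,dwork}. \citet{universal} showed that such guarantees transfer to all target populations in a propensity class. \citet{hu} characterized the distribution-free sample size for outcome indistinguishability by the fat-shattering dimension, up to powers of the accuracy. A user of an imputed file, however, applies a nonlinear function to all $n$ records. The usual passage from one record to $n$ records calls for accuracy $1/n$ per record, so those powers of the accuracy become powers of $n$.

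In this paper, we find how large $N_B$ must be for an imputed file to stand in for the real one, assuming independent records and a correct selection model $\W$ with bounded weights. Theorem \ref{thm:upper} is a finite-sample bound for arbitrary analyses of the whole file. It involves neither the outcome distribution nor the dimension of the data, except through $\W$. Theorem \ref{thm:clt} deduces that complete-data limit laws and confidence intervals for root-$n$ estimators carry over to the imputed file. When the entropy integral of $\W$ is bounded, this needs only $n/N_B\to0$, which is the regime of \citet{yangkim}. Theorems \ref{thm:cube} and \ref{thm:size} show that the resulting sample size is necessary for every $\W$, up to logarithmic factors and a constant in the scale.

The proof of the upper bound combines several known ideas. \citet{sandroni} used the minimax theorem to show that an uninformed forecaster can pass any test that the truth passes. Bounding a sum of information gains by an entropy is standard in sequential prediction and learning \citep{yangbarron,russo}, and mutual information was chained by \citet{asadi}. The new step is to chain the selection weight inside the predictive density of a single record. This gives a Hellinger bound per record, which costs only a factor $n^{1/2}$ for the whole file.

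Section \ref{sec:setup} gives the setting. Section \ref{sec:method} presents the procedure and its guarantees, Section \ref{sec:size} the converse, and Section \ref{sec:ex} examples. Proofs are in the Supplementary Material.

\section{Basic Setup}\label{sec:setup}

\subsection{Notation: two data sources}

The covariate $X$ and the study variable $Y$ take values in standard Borel spaces $\X$ and $\Y$. Either may be a vector of any length. Sample A, the survey, has records $(X_i,Y_i)$, $i=1,\ldots,n$, of which only the $X_i$ are observed. Sample B, the big data source, has $N_B$ fully observed records. Throughout, $N_B\ge\max(n,2)$.

Let $Q$ and $P$ be the laws of a record in Samples A and B. We let $P$ be any law with a density with respect to a given $\sigma$-finite product measure $\nu$ on $\X\times\Y$. This allows continuous, discrete and mixed variables. No bound below depends on $\nu$.

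\subsection{Assumptions}

\begin{assumption}[Independent records]\label{a:iid}
The records of Sample A are independent draws from $Q$, those of Sample B are independent draws from $P$, and the two samples are independent.
\end{assumption}

\begin{assumption}[Ignorability and selection model]\label{a:sel}
There is a known class $\W$ of measurable functions from $\X$ to $[1,K]$ such that, for some $w\in\W$,
\[
Q(\de x,\de y)=\frac{w(x)\,P(\de x,\de y)}{\int w\,\de P}.
\]
\end{assumption}

To relate these to a finite population, suppose that its units are drawn independently from a superpopulation $Q$, and that each joins Sample B with probability $\pi_B(X)\ge1/K$. Let Sample A be a simple random sample, and remove from Sample B any units that are also in Sample A. Given the sample sizes, both assumptions then hold with $w=1/\pi_B$. Thus $\W$ is a model for the inverse selection probability. Poisson sampling with known inclusion probability $\pi(X)$ is covered in the same way, with $w$ proportional to $\pi/\{(1-\pi)\pi_B\}$, if this function can be scaled to lie in $[1,K]$.

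Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$.

\subsection{Treating imputed values as observed}

An \emph{imputation procedure} $M$ is a randomized map from the observed data to values $Y_1^*,\ldots,Y_n^*$. An \emph{analysis} is a measurable function $T:(\X\times\Y)^n\to[0,1]$, read as the probability that a user of the file reaches a given conclusion. The conclusion may be that a test rejects, that a stepwise search selects a variable, or that an interval covers a given number. We measure the effect of imputation by
\[
\Delta_T(M;P,w)=\bigl|E\,T\{(X_i,Y_i^*)_{i\le n}\}-E\,T\{(X_i,Y_i)_{i\le n}\}\bigr|.
\]
The expectations are over both samples and the imputation. The user sees only the file and makes no adjustment for imputation.

\section{Methodology}\label{sec:method}

\subsection{Predictive imputation}

The building block is the Bayesian imputation of \citet{rubin}, applied with a donor pool of random size.
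\begin{description}
\item[Step 1.] Take a prior with finite support on the pairs $(P,w)$.
\item[Step 2.] Put $m=\lfloor N_B/2\rfloor$. Draw $t$ uniformly from $\{0,\ldots,m-1\}$ and retain the first $m+t$ records of Sample B.
\item[Step 3.] Draw $(Y_1^*,\ldots,Y_n^*)$ from the posterior predictive law of $(Y_1,\ldots,Y_n)$, given $X_1,\ldots,X_n$ and the retained records.
\end{description}
We show that this rule has a small discrepancy on average under its own prior, whatever that prior is. A minimax argument then gives a single procedure with a small discrepancy at every $(P,w)$. On each data set, that procedure is a finite mixture of rules of the above form. Its guarantee is frequentist and involves no prior.

\subsection{Finite-sample and asymptotic results}

Let $H(\epsilon)$ be the logarithm of the least number of sup-norm balls of radius $\epsilon$ that cover $\{(w(x_1),\ldots,w(x_{N_B})):w\in\W\}$, maximized over $x_1,\ldots,x_{N_B}\in\X$. It is at most the sup-norm entropy of $\W$ on all of $\X$. Define
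\[
\Gamma=\inf_{0<\alpha\le K}\left\{\alpha N_B^{1/2}+\int_\alpha^K H(\epsilon)^{1/2}\,\de\epsilon\right\}.
\]

\begin{theorem}\label{thm:upper}
Let $T_1,T_2,\ldots$ be analyses, and let $\ell_1,\ell_2,\ldots$ satisfy $\sum_k e^{-\ell_k}\le1$. Under Assumptions \ref{a:iid} and \ref{a:sel}, there is an imputation procedure $M$ such that, for every $P\ll\nu$, every $w\in\W$ and every $k$,
\begin{equation}\label{eq:main}
\Delta_{T_k}(M;P,w)\le C\left(\frac{n}{N_B}\right)^{1/2}\left(1+\ell_k^{1/2}+\Gamma\right).
\end{equation}
\end{theorem}

The procedure does not estimate the law of $Y$ given $X$, which cannot be learned uniformly in this model. Instead, each question carries little information about the population. Once a random number of donors has been seen, one more donor adds about $1/N_B$ of that information on average. The proof shows that the unobserved survey outcomes add correspondingly little, although they come from a different population.

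\begin{remark}[Users who are not known in advance]\label{rem:prog}
Let the list contain all programs in a fixed prefix-free binary language. A program reads $n$ and the digits of the file, and $T_k=1$ if it halts with the answer yes. By Kraft's inequality, we may take $\ell_k$ to be $\log2$ times its length. If $n(1+\Gamma^2)/N_B\to0$, then one sequence of procedures has $\Delta_T\to0$ for every fixed program $T$, uniformly in $(P,w)$.
\end{remark}

The event that an interval covers the true parameter is not a fixed program, because that parameter must be specified more precisely as $n$ grows. The next theorem shows that this costs nothing in the order of $N_B$.

\begin{theorem}\label{thm:clt}
Fix a countable collection of sequences $(\hat\theta_n,\hat V_n)_{n\ge1}$ of real-valued complete-data statistics. Suppose that Assumptions \ref{a:iid} and \ref{a:sel} hold and that $n(1+\Gamma^2)/N_B\to0$. There is one sequence of imputation procedures with the following property. Take any fixed $(P,w)$ and any member of the collection such that, for some $\theta$ and $V>0$,
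\[
\sup_n n^{1/2}E|\hat\theta_n-\theta|<\infty,\qquad n^{1/2}(\hat\theta_n-\theta)\to\N(0,V),\qquad \hat V_n\to V,
\]
the limits being in distribution and in probability. Then the statistics $(\hat\theta_n^*,\hat V_n^*)$ computed from the imputed file satisfy the same two limits.
\end{theorem}

For example, take the sample mean and variance of $g(Y)$, for countably many $g$ with finite positive variance. In the finite population of Section \ref{sec:setup} with simple random sampling, the population mean of $g(Y)$ differs from $E_Q\,g(Y)$ by $O_p(N_B^{-1/2})$. Hence the usual interval computed from the imputed file has asymptotically nominal coverage for it. This is the conclusion of Theorem 1 of \citet{yangkim}, now with both sample sizes growing, and with a selection model in place of smoothness of the outcome regression.

\section{The required size of the big data sample}\label{sec:size}

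\subsection{A lower bound from one domain total}

Say that $\W$ contains an \emph{$\epsilon$-cube of dimension $F$} if there are disjoint nonempty measurable sets $S_0,\ldots,S_F$, levels $r_0,\ldots,r_F\in[1,K]$, and functions $w_\sigma\in\W$, $\sigma\in\{-1,1\}^F$, that are constant on each $S_a$ and satisfy
\[
|w_\sigma-r_a|\le6\epsilon\ \text{ on }S_a\ \ (a\ge0),\qquad
\sigma_a(w_\sigma-r_a)\ge\epsilon\ \text{ on }S_a\ \ (a\ge1).
\]
In the lower bounds, $Y$ takes the values $\pm1$, and $\nu$ is any measure that dominates the laws constructed.

\begin{theorem}\label{thm:cube}
Let $C_0=80K^3$. There is $c_0>0$, depending only on $K$, with the following property. Suppose that $\W$ contains an $\epsilon$-cube of dimension $F$, with $\epsilon\ge(C_0/n)^{1/2}$, and that $N_B\le c_0n\epsilon^2F$. Let $T$ indicate that the sample total of $Y$ over the domain $S_1\cup\cdots\cup S_F$ is positive. Then every imputation procedure has $\Delta_T(M;P,w)\ge1/3$ for some $(P,w)$ satisfying Assumptions \ref{a:iid} and \ref{a:sel}.
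\end{theorem}

In the construction, the domain has probability $C_0/(n\epsilon^2)$ under $P$. The covariate law within each $S_a$ can be prescribed arbitrarily, and the imputer may know the covariate law of Sample B.

\subsection{A characterization for every selection model}

Points $x_1,\ldots,x_F$ are \emph{$\epsilon$-shattered} by $\W$ if there are levels $r_a$ such that, for every $\sigma\in\{-1,1\}^F$, some $w\in\W$ has $\sigma_a\{w(x_a)-r_a\}\ge\epsilon$ for all $a$. Let $\fat_\epsilon(\W)$ be the supremum of such $F$, and put
\[
D(\alpha)=\sup_{\epsilon\ge\alpha}\epsilon^2\,\fat_\epsilon(\W).
\]

\begin{theorem}\label{thm:size}
Under Assumptions \ref{a:iid} and \ref{a:sel}, the following hold for every nonempty class $\W$ and every integer $\ell\ge1$.
\begin{enumerate}
\item[(i)] Let $0<\eta<1$, and suppose that
\[
N_B\ge C\eta^{-2}\,n\left[\ell+\{1+D(c\eta n^{-1/2})\}\log^4N_B\right].
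\]
For any list of at most $e^\ell$ analyses, some procedure has $\Delta_T\le\eta$ for all $T$ in the list, all $P\ll\nu$ and all $w\in\W$.
\item[(ii)] Suppose that $N_B\le c\,nD(Cn^{-1/2})/\log^3N_B$. Then there is a single analysis for which every procedure has $\Delta_T\ge1/3$ at some $(P,w)$.
\item[(iii)] Suppose that $\X$ has more than $\ell$ points, $n\ge3K$, and $N_B\le n\ell/(15K)$. Then there is a list of $2^\ell$ analyses such that every procedure has $\Delta_T\ge1/3$ for some $T$ in the list and some $(P,w)$.
\end{enumerate}
In (ii) and (iii), the laws $P$ share one finitely supported covariate distribution.
\end{theorem}

So the number of donors needed per survey unit is $\ell+D(n^{-1/2})$, up to logarithmic factors and a constant in the scale. The first term is the cost of serving many users. The second is the effective dimension of the selection model at the precision of the survey.

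Neither restriction in Theorem \ref{thm:upper} can be dropped when $\X$ is infinite. If $\W$ contains all measurable functions into $[1,K]$ with $K>1$, then $D$ is infinite at small scales, and for large $n$ no $N_B$ suffices. By (iii), no $N_B$ makes the imputed file uniformly close to the real one in total variation, even without selection bias.

\section{Examples}\label{sec:ex}

In this section, constants may also depend on the fixed parameters of each model, and $n$ is large. We use the standard fact that a H\"older ball of order $s$ on $[0,1]^p$ has sup-norm entropy at most $C\epsilon^{-p/s}$ \citep[Theorem 2.7.1]{vw}. Table \ref{tab} collects the results.

\paragraph{Logistic selection.}
Let $\mathrm{logit}\,\pi_B$ be affine in $p$ covariates and bounded in absolute value by a fixed $L>0$ on $\X$. Here $p$ may grow with $n$. These affine functions form a ball in a normed space of dimension at most $p+1$. Hence $H(\epsilon)\le(p+1)\log(1+C/\epsilon)$ and $\Gamma\le Cp^{1/2}$. If the covariates are the indicators of a factor with $p+1$ levels, the model contains a cube of dimension $p$ with constant $\epsilon$. Theorem \ref{thm:cube} then shows that the order $np$ is exact.

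\paragraph{Additive selection.}
Let $\mathrm{logit}\,\pi_B(x)=\sum_{j=1}^pf_j(x^j)$ on $[0,1]^p$, where $p$ is fixed and the $f_j$ are uniformly bounded and uniformly Lipschitz. Then $H(\epsilon)\le C/\epsilon$, so $\Gamma$ is bounded. The outcome regression may have discontinuities and interactions of every order.

\paragraph{Nonparametric selection.}
Let $\W$ consist of the functions from $[0,1]^p$ to $[1,K]$ with H\"older norm of order $s$ at most $L$, where $p$ is fixed and $L>K>1$. If $s>p/2$, then $\Gamma$ is bounded. If $s<p/2$, the choice $\alpha=N_B^{-s/p}$ gives $\Gamma\le CN_B^{1/2-s/p}$.

For the converse, add to the constant $(1+K)/2$ disjoint smooth flat-topped bumps of height $\pm\epsilon$ and width of order $\epsilon^{1/s}$. This gives an $\epsilon$-cube of dimension at least $c\epsilon^{-p/s}$. With $\epsilon=(C_0/n)^{1/2}$, the domain in Theorem \ref{thm:cube} has probability one. So for $s<p/2$ there is a single threshold of order $n^{p/(2s)}$. Below it, even the sign of the sample mean cannot be reproduced. Well above it, every fixed program can be.

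\begin{table}[h]
\centering
\caption{Size of Sample B under Assumptions \ref{a:iid} and \ref{a:sel}, with unrestricted covariate and outcome distributions and $N_B\ge n$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Selection model & Enough for every fixed program & Too small for one analysis\\
\hline
Logistic & $N_B/(np)\to\infty$ & $N_B\le cnp$ (indicator covariates)\\
Additive & $N_B/n\to\infty$ & \\
H\"older, $s>p/2$ & $N_B/n\to\infty$ & \\
H\"older, $s<p/2$ & $N_B/n^{p/(2s)}\to\infty$ & $N_B\le cn^{p/(2s)}$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

A large donor pool can remove the need for an outcome model in mass imputation, and can do so for nonlinear analyses chosen by other people. The size it must have is governed by the selection model and by the description length of the analyses.

The results have several limits. The procedure is shown to exist, but we have no efficient way to compute it, and the theorems do not apply to nearest neighbor imputation itself. The guarantees average over Sample B and do not cover a user who also analyzes Sample B. The lower bounds are worst cases over covariate distributions and may use small domains, so a particular population or a single overall mean may need fewer donors. Assumption \ref{a:iid} excludes cluster sampling and stratified designs with fixed allocations. Practical algorithms, dependent designs, and removal of the logarithms in Theorem \ref{thm:size} remain open.

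\section*{Supplementary Material}

The proofs of the four theorems follow the references.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\textbf{\Large Supplementary material}\end{center}

\section{Proofs}

We write $\Hel^2(f,g)=\int(f^{1/2}-g^{1/2})^2$, $\Ent$ for Shannon entropy and $I$ for mutual information. For nonnegative $f$ and $g$, with $0/0=0$,
\begin{equation}\label{eq:hel}
\Hel^2(f,g)\le\int\frac{(f-g)^2}{f+g}\le2\Hel^2(f,g).
\end{equation}
For probability densities, $\Hel^2$ is at most the Kullback--Leibler divergence.

\subsection{Proof for Theorem \ref{thm:upper}}

Only finitely many $k$ have $\ell_k\le N_B/n$, and \eqref{eq:main} is trivial for the others. We may therefore assume that the list is finite.

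We prove a stronger form, which is needed for Theorem \ref{thm:clt}. For $j=0,\ldots,n-1$, let $\gamma_j(k)\ge0$ be a measurable function of the first $j$ complete records of Sample A, with $\sum_k\gamma_j(k)\le1$. We show that \eqref{eq:main} holds with $\ell_k$ replaced by
\begin{equation}\label{eq:cost}
\ell(k,Q)=\frac1n\sum_{j=0}^{n-1}E_Q\{-\log\gamma_j(k)\}.
\end{equation}
The choice $\gamma_j(k)=e^{-\ell_k}$ gives the theorem.

A \emph{state} is a triple $\omega=(P,w,k)$ with $\ell_\omega=\ell(k,Q)<\infty$. Write $f$ for the density of $P$, and put $u=w/\int w\,\de P$. Then $1/K\le u\le K$, and $Q$ has density $uf$. Until the last step of the proof, $\omega$ is drawn from a prior with finite support, and expectations include this draw. Let $B_0$ be the first $m$ records of Sample B, and let $\xi_1,\ldots,\xi_m$ be the next $m$.

The first lemma is a discrete-time form of an inequality of \citet{kls}.

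\begin{lemma}\label{lem:seq}
Let $\mathbb P$ and $\mathbb Q$ be laws of $(Y_1,\ldots,Y_n)$, with conditional laws $\mathbb P_i$ and $\mathbb Q_i$ for $Y_i$ given the past. Then
\[
\sup_S|\mathbb P(S)-\mathbb Q(S)|^2\le5\sum_{i=1}^nE_{\mathbb P}\Hel^2(\mathbb P_i,\mathbb Q_i).
\]
\end{lemma}

\begin{proof}
Let $\rho_i\ge0$, where $\rho_i^2$ is the density at $Y_i$ of the absolutely continuous part of $\mathbb Q_i$ with respect to $\mathbb P_i$. Under $\mathbb P$ and given the past, $1-\rho_i$ has mean $\Hel^2(\mathbb P_i,\mathbb Q_i)/2$ and second moment at most $\Hel^2(\mathbb P_i,\mathbb Q_i)$. For $r,\rho\ge0$,
\[
(1-r\rho)_+^2\le(1-r)_+^2+2r(1-r)_+(1-\rho)+(1-\rho)^2.
\]
For $r\le1$ this follows by expanding the square, and for $r>1$ it follows from $r\rho\ge\rho$. Since $0\le2r(1-r)_+\le1/2$, the product $R=\rho_1\cdots\rho_n$ satisfies $E_{\mathbb P}(1-R)_+^2\le(5/4)\sum_iE_{\mathbb P}\Hel^2(\mathbb P_i,\mathbb Q_i)$. Finally, $\mathbb Q\ge R^2\mathbb P$ as measures, so $\mathbb P(S)-\mathbb Q(S)\le E_{\mathbb P}(1-R^2)_+\le2E_{\mathbb P}(1-R)_+$.
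\end{proof}

The second lemma approximates $u$ by a chain whose increments are uniformly small and have low entropy. Put $\epsilon_j=K2^{-j}$.

\begin{lemma}\label{lem:chain}
There are an integer $J\ge0$, numbers $h_j$, labels $G_1,\ldots,G_J$, and random functions $v_0\equiv1,v_1,\ldots,v_J$ from $\X$ to $[1/K,K]$, such that:
\begin{enumerate}
\item[(a)] $G_j$ is a function of $(\omega,B_0)$ with at most $e^{h_j}$ values, and $(G_j,B_0)$ determines $v_1,\ldots,v_j$;
\item[(b)] $|v_j-v_{j-1}|\le15\epsilon_j$ everywhere;
\item[(c)] $\{m\,E\int(u-v_J)^2\de P\}^{1/2}+\sum_{j=1}^J\epsilon_jh_j^{1/2}\le C(1+\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\alpha$ to attain the infimum defining $\Gamma$ to within one. Let $J$ be the least $j\ge0$ with $\epsilon_j\le16\alpha$, and put
\[
L_j=H(\epsilon_j/4)+\log(1+2K^2/\epsilon_j).
\]
Comparison with the integrals over $[\epsilon_j/8,\epsilon_j/4]$ gives
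\begin{equation}\label{eq:dudley}
m^{1/2}\epsilon_J+\sum_{j=1}^J\epsilon_j(1+L_j)^{1/2}\le C(1+\Gamma).
\end{equation}
On any set of at most $N_B$ points, the functions $u$ can be split into at most $e^{L_j}$ cells of sup-norm diameter at most $\epsilon_j$. To see this, cover $\W$ at radius $\epsilon_j/4$, and split the range $[1,K]$ of $\int w\,\de P$ into intervals of length $\epsilon_j/(2K)$.

Apply this to the covariates in $B_0$ and to the finitely many $u$ in the support of the prior. We use the first valid partition in a fixed ordering, so the choice is measurable. Let $u_j$ be the first member of the cell that contains $u$. Let $G_j$ list the cells at levels $1,\ldots,j$, and put $h_j=L_1+\cdots+L_j$.

We claim that
\begin{equation}\label{eq:ghost}
E\,P(|u-u_j|>5\epsilon_j)\le(3L_j+2)/m.
\end{equation}
This is the classical double-sample argument. Given $\omega$, pair the covariates in $B_0$ with $m$ fresh ones. Let $S$ count the fresh points at which $|u-u_j|>5\epsilon_j$. Condition on the $m$ unordered pairs, partition the functions on these $2m$ points as above, and choose a representative of each cell. If $S\ge s$, then some two representatives differ by at most $3\epsilon_j$ throughout $B_0$ and by more than $3\epsilon_j$ at $s$ fresh points. For each choice of two representatives, this has probability at most $2^{-s}$ under random swaps within pairs. So $\Pr(S\ge s)\le e^{2L_j}2^{-s}$. Summing over $s$ gives $ES\le3L_j+2$, which is \eqref{eq:ghost}.

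Define $v_j(x)$ as the point nearest to $u_j(x)$ in $[v_{j-1}(x)-15\epsilon_j,\,v_{j-1}(x)+15\epsilon_j]$. It lies between $v_{j-1}(x)$ and $u_j(x)$, and (a) and (b) hold. If $|u(x)-u_i(x)|\le5\epsilon_i$ for all $i\le j$, induction gives $v_j(x)=u_j(x)$. If $j$ is the first level at which this inequality fails, then
\[
|u(x)-v_J(x)|\le5\epsilon_{j-1}+15\sum_{i\ge j}\epsilon_i\le40\epsilon_j.
\]
By \eqref{eq:ghost},
\[
E\int(u-v_J)^2\de P\le25\epsilon_J^2+\frac{1600}{m}\sum_{j=1}^J\epsilon_j^2(3L_j+2).
\]
Also $\sum_j\epsilon_jh_j^{1/2}\le\sum_j\epsilon_j\sum_{i\le j}L_i^{1/2}\le2\sum_i\epsilon_iL_i^{1/2}$. Now \eqref{eq:dudley} gives (c).
\end{proof}

For a procedure $M$, define the scaled signed discrepancy
\[
\chi_\omega(M)=(N_B/n)^{1/2}\,E\bigl[T_k\{(X_i,Y_i^*)_{i\le n}\}-T_k\{(X_i,Y_i)_{i\le n}\}\bigm|\omega\bigr].
\]

\begin{lemma}\label{lem:bayes}
Let $M$ be the rule in Steps 1--3, for the marginal prior of $(P,w)$. Then $E\chi_\omega(M)^2\le C_1(1+\Gamma^2+E\ell_\omega)$, where $C_1$ depends only on $K$.
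\end{lemma}

\begin{proof}
Write $\chi=\chi_\omega(M)$, and let $Z=(k,\lfloor\chi\rfloor)$. This is a function of $\omega$, and
\begin{equation}\label{eq:quant}
E\chi^2\le1+E\{E(\chi\mid Z)^2\}.
\end{equation}

\emph{Information in one more donor.}
For $1\le i\le n$ and $0\le t\le m$, let $\F_{it}$ be generated by $B_0$, the records $\xi_1,\ldots,\xi_t$, the survey covariates other than $X_i$, and $Y_1,\ldots,Y_{i-1}$. Fix $i$ and $t<m$, and write $\F=\F_{it}$. Given $(\omega,\F)$, the record $\xi_{t+1}$ has density $f$, and $(X_i,Y_i)$ has density $uf$. With $G_0$ constant and $h_0=0$, define
\[
\bar f=E(f\mid\F),\qquad f_j=E(f\mid\F,Z,G_j)\quad(0\le j\le J).
\]
These are the conditional densities of $\xi_{t+1}$ given $\F$ and given $(\F,Z,G_j)$. By \eqref{eq:hel},
\[
E\int\frac{(f_j-\bar f)^2}{f_j+\bar f}\le2I(Z,G_j;\xi_{t+1}\mid\F_{it}).
\]
By the chain rule, the sum of these mutual informations over $t$ is at most
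\[
\Ent(Z,G_j\mid\F_{i0})\le\Ent(k\mid\F_{i0})+\Ent(\lfloor\chi\rfloor)+h_j.
\]
The first $i-1$ complete records are $\F_{i0}$-measurable, so Gibbs' inequality gives $\Ent(k\mid\F_{i0})\le E\{-\log\gamma_{i-1}(k)\}$. The same inequality, with weights proportional to $e^{-|z|}$ on the integers, gives $\Ent(\lfloor\chi\rfloor)\le E|\chi|+2$. Let $\bar E$ denote expectation together with averaging over $i\le n$ and $t<m$. With $\kappa=E\ell_\omega+E|\chi|+2$, we obtain
\begin{equation}\label{eq:info}
\bar E\int\frac{(f_j-\bar f)^2}{f_j+\bar f}\le\frac{2(\kappa+h_j)}{m}.
\end{equation}

\emph{From a donor to a survey record.}
Given $(\F,Z)$, the record $(X_i,Y_i)$ has density $q=E(uf\mid\F,Z)$. We compare it with
\[
\tilde q(x,y)=E\{v_J(x)\mid\F,Z\}\,\bar f(x,y).
\]
The conditional density of $y$ given $x$ under $\tilde q$ is $\bar f(y\mid x)$, which does not involve $Z$. By Lemma \ref{lem:chain}(a) and the tower property,
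\begin{equation}\label{eq:decomp}
q-\tilde q=E\{(u-v_J)f\mid\F,Z\}+(f_0-\bar f)+\sum_{j=1}^JE\{(v_j-v_{j-1})(f_j-\bar f)\mid\F,Z\}.
\end{equation}
We use the norm $\|g\|^2=\bar E\int g^2/(f_0+\bar f)$. By the conditional Cauchy--Schwarz inequality, the square of the first term in \eqref{eq:decomp} is at most $f_0\,E\{(u-v_J)^2f\mid\F,Z\}$. Since $E(f_j\mid\F,Z)=f_0$, the square of the $j$th term of the sum is at most
\[
(15\epsilon_j)^2\,(f_0+\bar f)\,E\left\{\frac{(f_j-\bar f)^2}{f_j+\bar f}\Bigm|\F,Z\right\}.
\]
The triangle inequality, \eqref{eq:info} and Lemma \ref{lem:chain}(c) give
\begin{align*}
\|q-\tilde q\|&\le\left\{E\int(u-v_J)^2\de P\right\}^{1/2}+\left(\frac{2\kappa}{m}\right)^{1/2}+15\sum_{j=1}^J\epsilon_j\left\{\frac{2(\kappa+h_j)}{m}\right\}^{1/2}\\
&\le C\{(\kappa+\Gamma^2)/N_B\}^{1/2}.
\end{align*}
Because $u,v_J\ge1/K$, we have $q+\tilde q\ge(f_0+\bar f)/K$. So \eqref{eq:hel} gives $\bar E\,\Hel^2(q,\tilde q)\le K\|q-\tilde q\|^2$.

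For nonzero vectors $a,b$ in a normed space, $|a|\,\bigl|a/|a|-b/|b|\bigr|\le2|a-b|$. Apply this in $L^2(\Y)$ to $q(x,\cdot)^{1/2}$ and $\tilde q(x,\cdot)^{1/2}$, then square and integrate over $x$. The result is
\[
\bar E\,\Hel^2\{q(\cdot\mid X_i),\bar f(\cdot\mid X_i)\}\le4K\|q-\tilde q\|^2.
\]
Let $\bar q(\cdot\mid X_i)=E\{q(\cdot\mid X_i)\mid\F,X_i\}$, the conditional density of $Y_i$ given $(\F,X_i)$. By convexity of $\Hel^2$, the last bound also holds with $\bar q(\cdot\mid X_i)$ in place of $q(\cdot\mid X_i)$. Therefore
\begin{equation}\label{eq:record}
\bar E\,\Hel^2\{q(\cdot\mid X_i),\bar q(\cdot\mid X_i)\}\le16K\|q-\tilde q\|^2\le C(\kappa+\Gamma^2)/N_B.
\end{equation}

\emph{From one record to the file.}
Condition on $Z$, on $t$, on $X_1,\ldots,X_n$ and on the retained donors. The real outcomes then have successive conditional densities $q(\cdot\mid X_i)$. The imputed outcomes have successive conditional densities $\bar q(\cdot\mid X_i)$, regarded as functions of the preceding outcomes. The analysis $T_k$ is determined by $Z$ and takes values in $[0,1]$. Lemma \ref{lem:seq}, Jensen's inequality and \eqref{eq:record} give
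\[
E\{E(\chi\mid Z)^2\}\le\frac{N_B}{n}\cdot5n\cdot\frac{C(\kappa+\Gamma^2)}{N_B}.
\]
With \eqref{eq:quant}, this yields $E\chi^2\le C(1+\Gamma^2+E\ell_\omega+E|\chi|)$. The bound $CE|\chi|\le(C^2+E\chi^2)/2$ finishes the proof.
\end{proof}

It remains to remove the prior. The laws of the observed data are dominated by one probability measure $\mu$. Associate with a procedure $M$ the vector $\phi^M$, whose $k$th coordinate is the conditional expectation of $T_k$ on the imputed file given the observed data. Let $\Phi$ be the set of these vectors as $M$ ranges over finite mixtures of the rules in Steps 1--3. It is a convex set of $[0,1]$-valued vectors in $L^2(\mu)$. Its norm closure $\bar\Phi$ is therefore weakly compact.

Each $\chi_\omega$ is an affine function of $\phi$, and it is norm continuous on $\bar\Phi$ by dominated convergence. Put
\[
\psi_\omega(\phi)=\chi_\omega(\phi)^2-C_1(1+\Gamma^2+\ell_\omega)-1.
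\]
The set $\{\phi\in\bar\Phi:\psi_\omega(\phi)\le0\}$ is closed and convex, and hence weakly closed.

We use the following theorem of \citet{fan}. Given finitely many real convex functions on a convex set, if every convex combination of them is negative somewhere, then they are all negative at a common point. By Lemma \ref{lem:bayes}, this applies to any finitely many $\psi_\omega$ on $\Phi$. By compactness, there is $\phi^*\in\bar\Phi$ with $\psi_\omega(\phi^*)\le0$ for every state $\omega$.

Choose mixtures $M_1,M_2,\ldots$ with $\phi^{M_j}\to\phi^*$ almost everywhere. On each data set, use the first $M_j$ for which every coordinate of $\phi^{M_j}$ is within $(n/N_B)^{1/2}$ of that of $\phi^*$. On the null set where there is none, use $M_1$. This defines a measurable procedure $M$ with $|\chi_\omega(M)|\le|\chi_\omega(\phi^*)|+1$ for every $\omega$, which proves \eqref{eq:main} with the costs \eqref{eq:cost}.

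\subsection{Proof for Theorem \ref{thm:clt}}

Index the collection by $l=1,2,\ldots$, and enumerate the rationals as $z_1,z_2,\ldots$. At sample size $n$, use the finite list of analyses
\[
1\{\hat V_n^l\le z_b\},\qquad 1\{\hat\theta_n^l\le a/(bn^{1/2})\},
\]
with integers $1\le l,b\le n$ and $|a|\le n^2$. For the first kind, put $\gamma_j=2^{-1-l-b}$. For the second kind, let $\hat\theta_j^l$ be computed from the first $j$ complete records, with $\hat\theta_0^l=0$. Put $j'=\max(j,1)$, $s=b(n/j')^{1/2}$ and
\[
\gamma_j=2^{-3-l-b}\,s^{-1}\bigl(1+|a-bn^{1/2}\hat\theta_j^l|/s\bigr)^{-2}.
\]
Since $s\ge1$, the sum over $a$ is at most $3\cdot2^{-3-l-b}$. So the weights over the whole list sum to at most one. We take the procedure given by Theorem \ref{thm:upper} with the costs \eqref{eq:cost}.

Fix $(P,w)$, a member $l$ that satisfies the hypotheses, and $b$. Analyses of the first kind have constant cost, so their discrepancies tend to zero. Taking rationals on either side of $V$ gives $\hat V_n^*\to V$ in probability.

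For the second kind, let $\tau_n=a_n/(bn^{1/2})$ with $n^{1/2}|\tau_n-\theta|$ bounded. Then
\[
-\log\gamma_j=(3+l+b)\log2+\log b+\tfrac12\log(n/j')+2\log\bigl(1+j'^{1/2}|\tau_n-\hat\theta_j^l|\bigr).
\]
The average of $\log(n/j')$ over $0\le j<n$ is at most $2$. By the moment assumption, the expectation of the last term is bounded in $j$ and $n$. The cost is thus bounded, and
\[
\Pr(\hat\theta_n^*\le\tau_n)-\Pr(\hat\theta_n\le\tau_n)\to0.
\]
For real $x$, apply this to the grid points on either side of $\theta+xn^{-1/2}$, which are in the list for large $n$. Every limit point of $\Pr\{n^{1/2}(\hat\theta_n^*-\theta)\le x\}$ then lies between the values of the $\N(0,V)$ distribution function at $x-1/b$ and $x+1/b$. Letting $b\to\infty$ completes the proof.

\subsection{Proof for Theorem \ref{thm:cube}}

Put $\lambda=C_0/(n\epsilon^2)\le1$. Let the covariate law $P_X$ give mass $1-\lambda$ to $S_0$ and mass $\lambda/F$ to each of $S_1,\ldots,S_F$. Draw $s\in\{-1,1\}$ and $\sigma\in\{-1,1\}^F$ independently and uniformly. Let $w=w_\sigma$. Set $Y=s\sigma_a$ on $S_a$ for $a\ge1$, and $Y=1$ on $S_0$. We show that the real file reveals $s$ and the observed data do not.

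\emph{The real file.}
By Chebyshev's inequality, $F^{-1}\sum_{a\ge1}\sigma_ar_a\ge-\epsilon/2$ except with probability at most $4K^2/(F\epsilon^2)$. For such $\sigma$, the variable $sY_i1(X_i\notin S_0)$ has mean at least $\lambda\epsilon/(2K)$ and second moment at most $K\lambda$. The sum of $n$ copies is therefore positive, except with probability at most $4K^3/(n\lambda\epsilon^2)=1/20$. Since $F\epsilon^2\ge N_B/(c_0n)\ge1/c_0$, on the real file we have
\begin{equation}\label{eq:real}
E(T\mid s=1)-E(T\mid s=-1)\ge0.9-8K^2c_0.
\end{equation}

\emph{The observed data.}
Let $r(x)=r_a$ on $S_a$. Let $Q_0$ and $Q_\sigma$ be the covariate laws proportional to $rP_X$ and $w_\sigma P_X$. The ratio $w_\sigma/r$ is at least $1/K$, lies within $6\epsilon$ of one, and is constant on $S_0$. Also $Q_0(S_0^c)\le K\lambda$. Hence the chi-square divergence of $Q_\sigma$ from $Q_0$ is at most $K^2(12\epsilon)^2K\lambda$. The likelihood ratio $L_\sigma=\de Q_\sigma^n/\de Q_0^n$ thus satisfies
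\[
\int L_\sigma^2\,\de Q_0^n\le\exp(144K^3C_0)=:C_2.
\]

Let $R$ be the set of indices $a\ge1$ for which $S_a$ contains a donor. It is independent of $(s,\sigma)$, and $\Pr(a\in R)\le N_B\lambda/F\le c_0C_0$. The donor outcomes reveal only $s\sigma_R$, which is uniform for either value of $s$. Given $s$ and Sample B, the survey covariates have density $E(L_\sigma\mid R,\sigma_R)$ with respect to $Q_0^n$.

Expand $L_\sigma=\sum_U\hat L_U\prod_{a\in U}\sigma_a$ over subsets $U$ of $\{1,\ldots,F\}$. By orthogonality,
\[
E\int\{E(L_\sigma\mid R,\sigma_R)-\hat L_\emptyset\}^2\de Q_0^n=\sum_{U\ne\emptyset}\Pr(U\subset R)\int\hat L_U^2\,\de Q_0^n\le c_0C_0C_2.
\]
For either $s$, the law of the observed data is therefore within total variation $(c_0C_0C_2)^{1/2}/2$ of one common law. Under that law, the survey covariates have density $\hat L_\emptyset$ and are independent of Sample B.

On any imputed file, the difference in \eqref{eq:real} is consequently at most $(c_0C_0C_2)^{1/2}$. Hence
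\[
2\max_{s,\sigma}\Delta_T\ge0.9-8K^2c_0-(c_0C_0C_2)^{1/2},
\]
which exceeds $2/3$ when $c_0$ is small.

\subsection{Proof for Theorem \ref{thm:size}}

\emph{Part (i).}
The covering bound of \citet{alon}, also given in \citet[Theorem 12.8]{ab}, implies that for $0<\epsilon\le K$,
\[
H(\epsilon)\le C\{1+\fat_{\epsilon/4}(\W)\}\log^2(2KN_B/\epsilon).
\]
For $\epsilon\ge\alpha$ we have $\fat_{\epsilon/4}(\W)\le16D(\alpha/4)/\epsilon^2$. So for $1/N_B\le\alpha\le K$,
\[
\Gamma\le\alpha N_B^{1/2}+C\{1+D(\alpha/4)\}^{1/2}\log^2N_B.
\]
Apply Theorem \ref{thm:upper} with $\ell_k=\ell$ and $\alpha=4c\eta n^{-1/2}$. For small $c$, the term $\alpha N_B^{1/2}$ contributes at most $\eta/2$ to \eqref{eq:main}. If the constant in the hypothesis is large, then $\alpha\ge1/N_B$ and the other terms contribute at most $\eta/2$.

\medskip
\emph{Part (ii).}
We extract a cube from a shattered set by adapting the counting argument of \citet{alon}.

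\begin{lemma}\label{lem:box}
There is an absolute constant $c_1>0$ with the following property. Suppose that $\W$ $\epsilon$-shatters $F$ points. Put $b=\lfloor K/\epsilon\rfloor+1$ and $\Lambda=\log(3Fb^2)$. If $F\ge\Lambda^3/c_1$, then $\W$ contains an $\epsilon'$-cube of dimension at least $c_1F/\Lambda^3$, for some $\epsilon'\ge\epsilon/2$.
\end{lemma}

\begin{proof}
Round the values of the $2^F$ shattering functions down to multiples of $\epsilon$. This gives $2^F$ vectors with at most $b$ possible values in each coordinate. They are \emph{separated}, meaning that any two differ by at least $2\epsilon$ in some coordinate.

A \emph{box} of a family of vectors is a set of coordinates, together with two grid values at least $2\epsilon$ apart for each of them, such that the family realizes every combination of these values. The empty box is allowed. We claim that a separated family with at least $e^{j\Lambda}$ members has at least $2^j$ boxes.

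The case $j=0$ is clear. For $j\ge1$, form disjoint pairs of members. There are at least a third as many pairs as members. Label each pair by a separating coordinate and its two values there. There are at most $Fb^2$ labels, so at least $e^{(j-1)\Lambda}$ pairs share a label, with coordinate $a$, say. Their lower and upper members form two separated subfamilies, each constant in coordinate $a$. By induction each has at least $2^{j-1}$ boxes, and none of these uses $a$. A box of either subfamily is a box of the family. A box of both gives one more box when $a$ is added. This proves the claim.

Take $j=\lfloor F\log2/\Lambda\rfloor$. At most $(Fb^2+1)^d\le e^{d\Lambda}$ boxes have $d$ or fewer coordinates. So some box has at least $j\log2/\Lambda$ coordinates. The gaps between its paired values lie in $[2\epsilon,K]$, and so they fall into at most $\Lambda$ dyadic ranges $[g,2g)$ with $g\ge2\epsilon$. Keep the coordinates in the most frequent range. There are at least $j\log2/\Lambda^2$ of them.

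For a retained coordinate with grid values $z^-<z^+$, take the level $(z^-+z^++\epsilon)/2$. The unrounded values lie on the corresponding sides of this level, at a distance between $(z^+-z^--\epsilon)/2\ge g/4$ and $(z^+-z^-+\epsilon)/2\le3g/2$. Put $\epsilon'=g/4$. Use one retained point, with its sign fixed, as $S_0$, and the others as $S_1,S_2,\ldots$. This is an $\epsilon'$-cube of dimension at least $j\log2/\Lambda^2-1$, which is at least $c_1F/\Lambda^3$ for small $c_1$.
\end{proof}

Under the hypothesis of (ii), there is $\epsilon\ge Cn^{-1/2}$ with $n\epsilon^2\fat_\epsilon(\W)\ge N_B\log^3N_B/(2c)$. Put $F=\min\{\fat_\epsilon(\W),N_B^2\}$. If $C^2\ge1/c$, then $\log^3N_B\le2N_B$ gives
\[
n\epsilon^2F\ge N_B\log^3N_B/(2c).
\]
We have $\Lambda\le C_3\log N_B$, with $C_3$ depending only on $K$. Since $\epsilon\le K$ and $n\le N_B$, we also have $F\ge\log^3N_B/(2cK^2)$. Thus Lemma \ref{lem:box} applies when $c$ is small. It gives an $\epsilon'$-cube of dimension $F'$ with
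\[
n\epsilon'^2F'\ge\frac{c_1N_B}{8cC_3^3}\ge\frac{N_B}{c_0},
\]
again for small $c$. If also $C^2\ge4C_0$, then $\epsilon'\ge(C_0/n)^{1/2}$, and Theorem \ref{thm:cube} proves (ii).

\medskip
\emph{Part (iii).}
Fix $w\in\W$ and distinct points $x_0,\ldots,x_\ell$. Put $\lambda=3K/n$. Let $P_X$ give mass $1-\lambda$ to $x_0$ and mass $\lambda/\ell$ to each other point. For $\sigma\in\{-1,1\}^\ell$, let $P_\sigma$ have $Y=\sigma_a$ at $x_a$ for $a\ge1$, and $Y=1$ at $x_0$. Let $T_\sigma=1$ if some record has its covariate in $\{x_1,\ldots,x_\ell\}$ and the first such record is of the form $(x_a,\sigma_a)$. Otherwise let $T_\sigma=0$.

This domain has probability at least $\lambda/K=3/n$ in the survey. Under $P_\sigma$, the real file therefore has $ET_\sigma\ge1-e^{-3}>0.95$.

Now draw $\sigma$ uniformly. The survey covariates are independent of $\sigma$ and of Sample B. The point $x_a$ of the first domain record occurs in Sample B with probability at most $N_B\lambda/\ell\le1/5$. If it does not occur, $\sigma_a$ is a fair sign given the observed data. For any imputed file, the average of $ET_\sigma$ over $\sigma$ is thus at most $1/2+1/10=0.6$. Hence some $\sigma$ has $\Delta_{T_\sigma}(M;P_\sigma,w)>1/3$.

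\end{document}
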